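# A factorization proof of the convergence theorem for the RTLSQEP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Sima, Van Huffel and Golub for their Regularized Total Least Squares iteration. One matrix factorization shows that each step exists and makes a certain quadratic convex. Completing the square then shows that the objective does not increase and that every limit point satisfies the first order conditions. The starting vector must meet the bound of the original theorem, and the first step must exist and not increase the objective. This is automatic for a feasible vector that meets the bound strictly. In case of a tie, the current iterate is kept. Three examples show that the original statement is false without such provisions.

*AMS subject classification:* 65F20, 65F30.

*Key words:* Total Least Squares, regularization, quadratic eigenvalue problem, polar decomposition.

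## 1 Introduction

When both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are noisy, the system $Ax\approx b$ can be treated by Total Least Squares, which minimizes
$$f(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2},$$
where $\|\cdot\|$ is the Euclidean norm. For ill-conditioned data, a quadratic constraint is added, giving the Regularized Total Least Squares (RTLS) problem [7]. The RTLSQEP method of Sima, Van Huffel and Golub [12] approaches this problem through a sequence of quadratic eigenvalue problems (QEPs). Its convergence is the subject of [12, Theorem 3.3].

The difficulty in that theorem is to explain why choosing the largest Lagrange multiplier lowers $f$. In this paper, the explanation is read off the QEP itself: a number is a multiplier exactly when the matrix of the QEP is positive semidefinite and singular there. The proof uses the polar decomposition, the intermediate value theorem and completion of the square. No lemma of [12] is used.

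The theorem needs a correction at the first step and a convention for ties. With that convention, it is proved here for every starting vector admitted in [12] for which its conclusion is true.

Section 2 states the problem and reviews earlier work. The proof is in Section 3, and the examples that force the corrections are in Section 4.

## 2 Problem formulations

### 2.1 The constrained problem

Let $L\in\mathbb R^{p\times n}$ be nonzero and let $\delta>0$. As in [12], the RTLS problem is taken in the form
$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x:\|Lx\|=\delta\}.\tag{2.1}$$
Its first order conditions are
$$B(x)x+\lambda L^TLx=d(x),\qquad \|Lx\|=\delta,\tag{2.2}$$
where
$$B(x)=\frac{A^TA-f(x)I}{1+\|x\|^2},\qquad d(x)=\frac{A^Tb}{1+\|x\|^2}.\tag{2.3}$$
Define
$$\gamma=\min\{\|Av\|^2: Lv=0,\ \|v\|=1\},$$
with $\gamma=\infty$ if $\operatorname{Null}(L)=\{0\}$. The hypothesis of [12, Theorem 3.3] is $f(x^0)\le\gamma$. Note that $B(x)$ is positive definite on $\operatorname{Null}(L)$ whenever $f(x)<\gamma$.

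### 2.2 Earlier results

The argument in [12] attaches a nonconvex quadratic minimization problem to each step. It requires that this problem attain its minimum on the possibly unbounded set $\mathcal F$, that the minimizer have a Lagrange multiplier, and that stationary values be ordered by their multipliers. The last point is taken from Gander [5]. The existence of the step is argued separately, from the QEP of Gander, Golub and von Matt [6].

The closest later work is by Lampe and Voss. They studied the right-most eigenvalue of the QEP by a maxmin principle [8], and they proved global convergence of RTLSQEP [9]. Beck and Teboulle [2] proved global and superlinear convergence for ratios of quadratics under an inequality constraint.

The semidefiniteness in Lemma 3.2 below is also known, from trust region theory [10]; see [1] for the connection with eigenvalues. There, the construction of the solution distinguishes a regular case from a singular "hard case".

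The contribution of this paper is the proof through Lemma 3.1. It gives existence and semidefiniteness together, with no attainment argument, multiplier rule, comparison of stationary points or separate hard case. Its factorization step is a standard device, akin to Douglas's lemma [4], but this use of it is new as far as the author knows. The passage from quadratics to the ratio $f$ is Dinkelbach's [3], and the monotonicity of the denominators is a known feature of his method [11].

## 3 Quadratic eigenvalue problems and the RTLS iteration

### 3.1 The algorithm

The stopping test of [12] is omitted, so that the whole sequence can be studied.

**ALGORITHM 3.1 (RTLSQEP).** *Choose $x^0$. At step $k=0,1,\dots$, set $B_k=B(x^k)$ and $d_k=d(x^k)$, and let $(\lambda_{k+1},x^{k+1})$ be a real solution of*
$$B_kx+\lambda L^TLx=d_k,\qquad\|Lx\|=\delta\tag{3.1}$$
*with the largest $\lambda$. If $x^k$ is itself a possible choice, take $x^{k+1}=x^k$.*

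The last sentence settles a choice left open in [12]. It applies only when $x^k$ already solves (2.2) exactly.

### 3.2 The largest multiplier

For a symmetric $W\in\mathbb R^{r\times r}$ and $h\in\mathbb R^r$, the matrix of the QEP is
$$Q(\lambda)=(W+\lambda I)^2-\delta^{-2}hh^T.$$

**LEMMA 3.1.** *For real $\lambda$, the system*
$$(W+\lambda I)z=h,\qquad \|z\|=\delta\tag{3.2}$$
*has a solution if and only if the smallest eigenvalue of $Q(\lambda)$ is zero.*

PROOF. Put $P=W+\lambda I$. If $z$ solves (3.2), then $Q(\lambda)=P(I-\delta^{-2}zz^T)P$. The middle factor is an orthogonal projector of rank $r-1$, so $Q(\lambda)$ is positive semidefinite and singular.

Conversely, if $Q(\lambda)$ is positive semidefinite and singular, write $Q(\lambda)=CC^T$, where $C$ has $r-1$ columns. The square matrix $X=(\delta^{-1}h\ \ C)$ satisfies $XX^T=PP^T$. Hence $X$ and $P$ have the same semidefinite factor in their polar decompositions, and $X=PU$ with $U$ orthogonal. The first column of this equation shows that $z=\delta Ue_1$ solves (3.2). □

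**LEMMA 3.2.** *Let $B$ be symmetric and positive definite on $\operatorname{Null}(L)$, and let $d\in\mathbb R^n$. Then the system*
$$Bx+\lambda L^TLx=d,\qquad\|Lx\|=\delta\tag{3.3}$$
*has a solution with a largest $\lambda=\lambda_*$, and $B+\lambda_*L^TL$ is positive semidefinite.*

PROOF. Let the columns of $N$ be a basis of $\operatorname{Null}(L)$ with $N^TBN=I$ ($N$ may be empty). The subspace $\{x:N^TBx=0\}$ is a complement of $\operatorname{Null}(L)$, so it has a basis $Y$ with $(LY)^TLY=I$. With $W=Y^TBY$ and $h=Y^Td$,
$$(Y\ N)^T(B+\lambda L^TL)(Y\ N)=\begin{pmatrix}W+\lambda I&0\\0&I\end{pmatrix},\tag{3.4}$$
and the substitution $x=Yz+Nw$ turns (3.3) into (3.2) together with $w=N^Td$.

The smallest eigenvalue of $Q(\lambda)$ is continuous in $\lambda$ and tends to $+\infty$ as $\lambda\to\infty$. It is nonpositive at $\lambda=-\lambda_{\min}(W)$, because a null vector $v$ of $W+\lambda I$ gives $v^TQ(\lambda)v=-\delta^{-2}(h^Tv)^2$. It therefore has a largest zero $\lambda_*$, and $\lambda_*\ge-\lambda_{\min}(W)$. By Lemma 3.1, $\lambda_*$ is the largest multiplier. By (3.4), $B+\lambda_*L^TL$ is positive semidefinite. □

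Since $Q(\lambda)$ is positive definite for $\lambda>\lambda_*$, the number $\lambda_*$ is also the largest real eigenvalue of the QEP.

### 3.3 Convergence of the iteration

**THEOREM 3.3.** *Let the starting vector satisfy one of the following conditions:*

*(a) $f(x)\le f(x^0)<\gamma$ for some $x\in\mathcal F$ (for instance, $x=x^0$);*

*(b) $f(x^0)=\gamma$, and step $0$ yields a vector $x^1$ with $f(x^1)\le f(x^0)$.*

*Then every step of Algorithm 3.1 is defined, and*
$$0\le f(x^{k+1})\le f(x^k),\qquad k=0,1,2,\dots\tag{3.5}$$
*The sequence $\{(\lambda_k,x^k)\}$ is bounded, and each of its limit points $(\bar\lambda,\bar x)$ solves (2.2). Under (a), $\bar x$ is also a global solution of (2.1).*

PROOF. Write $t_k=f(x^k)\ge0$ and $\rho_k=1+\|x^k\|^2$. If step $k$ is defined, the matrix
$$P_k=\rho_k(B_k+\lambda_{k+1}L^TL)=A^TA-t_kI+\rho_k\lambda_{k+1}L^TL$$
satisfies $P_kx^{k+1}=A^Tb$. Since $\|Lx\|$ is constant on $\mathcal F$, completing the square gives
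$$(1+\|x\|^2)(f(x)-t_k)=(x-x^{k+1})^TP_k(x-x^{k+1})+c_k,\qquad x\in\mathcal F,\tag{3.6}$$
where $c_k$ does not depend on $x$. Setting $x=x^{k+1}$ shows that $c_k=\rho_{k+1}(t_{k+1}-t_k)$. If $t_k<\gamma$, then Lemma 3.2 shows that step $k$ is defined and that $P_k$ is positive semidefinite. In that case
$$\rho_{k+1}(t_{k+1}-t_k)\le(1+\|x\|^2)(f(x)-t_k)\qquad\text{for all }x\in\mathcal F.\tag{3.7}$$

*Descent.* The inequality $t_1\le t_0$ follows from (3.7) under (a), and it is assumed under (b). Suppose that $t_k\le t_{k-1}\le\gamma$.

- If $t_k<t_{k-1}$, then (3.7) with $x=x^k$ gives $t_{k+1}\le t_k$.
- If $t_k=t_{k-1}$, then $(B_k,d_k)$ is a positive multiple of $(B_{k-1},d_{k-1})$. Steps $k$ and $k-1$ offer the same vectors, so $x^{k+1}=x^k$.

Induction proves (3.5). It also shows that either $x^k$ is eventually constant or $t_k$ is strictly decreasing.

*Limit points.* If $t_k$ is strictly decreasing, take $x=x^{k+2}$ in (3.7), for $k\ge1$:
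$$\rho_{k+1}(t_{k+1}-t_k)\le\rho_{k+2}(t_{k+2}-t_k)\le\rho_{k+2}(t_{k+1}-t_k).$$
Thus $\rho_{k+2}\le\rho_{k+1}$. In either case, therefore, $t_k$ and $\rho_k$ converge, say to $\bar t$ and $\bar\rho$. By (2.3), $B_k$ and $d_k$ converge as well. Hence $x^k$ is bounded, and so is $\lambda_k=\delta^{-2}(x^k)^T(d_{k-1}-B_{k-1}x^k)$.

A limit point $(\bar\lambda,\bar x)$ has $\bar x\in\mathcal F$, $f(\bar x)=\bar t$ and $1+\|\bar x\|^2=\bar\rho$. So the whole sequences $B_k$ and $d_k$ tend to $B(\bar x)$ and $d(\bar x)$, and (2.2) follows from (3.1) along a subsequence. Under (a), inequality (3.7) holds for every $k$, and letting $k\to\infty$ gives $f(x)\ge\bar t$ on $\mathcal F$. □

### 3.4 Starting vectors and ties

REMARK 3.1. *Conditions (a) and (b) lose no starting vector for which the statement in [12] is true. Indeed, suppose that $f(x^0)\le\gamma$ and that (3.5) holds for $k=0$. Then either (b) holds, or (a) holds with $x=x^1$.*

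REMARK 3.2. *The convention for ties affects only the scaling of the multiplier. The proof uses it only when $t_k=t_{k-1}$. In that event, any permitted choice of $x^{k+1}$ has $P_k(x^k-x^{k+1})=0$, so (3.6) with $x=x^k$ gives $t_{k+1}=t_k$. Thus (3.5) holds however ties are resolved. All later iterates, and their limit points, then satisfy $x\in\mathcal F$, $f(x)=t_k$ and $P_kx=A^Tb$. Each of them solves (2.2) with $\lambda=\rho_k\lambda_{k+1}/(1+\|x\|^2)$.*

## 4 Examples

The following examples have $\delta=1$, and all satisfy the original hypothesis $f(x^0)\le\gamma$.

### 4.1 An infeasible starting vector

Let $A=(1,0)^T$, $b=(2,0)^T$, $L=1$ and $x^0=2$. Then $\gamma=\infty$ and $f(x^0)=0$, whereas $f\ge1/2$ on $\mathcal F=\{-1,1\}$. Hence (3.5) fails for $k=0$.

### 4.2 Equality in the starting condition

Let
$$A=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\0\end{pmatrix},\qquad L=(1\ \ 0),\qquad x^0=\begin{pmatrix}1\\0\end{pmatrix}.$$
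Here $x^0\in\mathcal F$, $f(x^0)=\gamma=1$, $B_0=0$ and $d_0=(1,\,1/2)^T$. The second row of the linear system in (3.1) reads $0=1/2$, so $x^1$ does not exist.

### 4.3 Unrestricted ties

Let
$$A=\begin{pmatrix}1&1\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\\sqrt2\end{pmatrix},\qquad L=(1\ \ 0).$$
The vectors $u=(1,0)^T$ and $v=(-1,2)^T$ are feasible, and $f(u)=f(v)=1<\gamma=2$. When $f(x^k)=1$, system (3.1) becomes
$$\rho_k\lambda x_1+x_2=1,\qquad x_1+x_2=1,\qquad x_1^2=1.$$
Its solutions are $\lambda=1/\rho_k$ with $x=u$ or $x=v$. Without a convention for ties, the iterates may alternate between $u$ and $v$. Then $(1/6,u)$ is a limit point, although (2.2) at $u$ requires $\lambda=1/2$.

## 5 Conclusions

The convergence of RTLSQEP was derived from a factorization of the QEP matrix and the single inequality (3.7). A feasible starting vector with $f(x^0)<\gamma$ gives monotone descent, and every limit point is then a global solution. For the other starting vectors with $f(x^0)\le\gamma$, the original statement can fail only at the first step, provided that the current iterate is kept in a tie.

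## REFERENCES

1. S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27:269–291, 2017.
2. A. Beck and M. Teboulle. A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. *Math. Program.*, 118:13–35, 2009.
3. W. Dinkelbach. On nonlinear fractional programming. *Management Sci.*, 13:492–498, 1967.
4. R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.
5. W. Gander. Least squares with a quadratic constraint. *Numer. Math.*, 36:291–307, 1981.
6. W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114/115:815–839, 1989.
7. G. H. Golub, P. C. Hansen, and D. P. O'Leary. Tikhonov regularization and total least squares. *SIAM J. Matrix Anal. Appl.*, 21:185–194, 1999.
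8. J. Lampe and H. Voss. On a quadratic eigenproblem occurring in regularized total least squares. *Comput. Statist. Data Anal.*, 52:1090–1102, 2007.
9. J. Lampe and H. Voss. Global convergence of RTLSQEP: a solver of regularized total least squares problems via quadratic eigenproblems. *Math. Model. Anal.*, 13:55–66, 2008.
10. J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4:553–572, 1983.
11. S. Schaible. Fractional programming. II, On Dinkelbach's algorithm. *Management Sci.*, 22:868–873, 1976.
12. D. M. Sima, S. Van Huffel, and G. H. Golub. Regularized total least squares based on quadratic eigenvalue problem solvers. *BIT*, 44:793–812, 2004.
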